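# Clustered segmentations with extra clusters and extra segments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the clustered segmentation problem of Gionis, Mannila and Terzi, the $d$ dimensions of a sequence are divided into $c$ clusters, and each cluster receives its own segmentation into $k$ segments. We ask what a polynomial-time algorithm can achieve if it may use $\alpha c$ clusters and $\beta k$ segments. Let the average cluster size $m=d/c$ be a large constant, and let $k$ be at least a suitable power of $\ln m$. If $\alpha\beta<(1-\varepsilon)\ln m$, then no finite approximation of the squared error is possible unless P = NP, even for binary data. If $\alpha\beta\ge\ln m+3+1/\varepsilon$, then the ratio $1+\varepsilon$ is attainable. In particular, no constants $\alpha,\beta$ suffice for the general problem.

We also study the description-length version, in which the numbers of clusters and segments are free and a boundary costs $\lambda$ times as much as a segment mean. Unless P = NP, its best approximation ratio is $(1\pm o(1))\ln\lambda$ for large fixed $\lambda$. For the original parameter count, $\lambda=1$, it has a $73/60$-approximation and no approximation scheme.

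## 1. INTRODUCTION

A segmentation summarizes a sequence by a few constant pieces. When the sequence has many dimensions, different groups of them may change at different times. Gionis, Mannila and Terzi [5] therefore proposed to cluster the dimensions and to segment each cluster on its own. They showed that the problem is NP-hard and gave four heuristics, without approximation guarantees.

An analyst rarely needs exactly $c$ clusters and $k$ segments, so it is natural to hope for guarantees from a somewhat larger model. Three examples show that a larger model can help.

**Example 1.** The union of $c$ segmentations has at most $ck$ segments and fits every dimension at least as well as any one of them. So one cluster with $ck$ segments, found by dynamic programming [1], matches the optimal clustered error.

**Example 2.** The NP-hardness proof in [5] encodes the choice of a set by the position of one spare boundary. With $3/2$ times as many segments, a single segmentation can use all the candidate positions, and the instance becomes trivial.

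**Example 3.** The experiments in [5] compare models by their number of parameters, which is $d+k(d+c)$ for a clustered model. Giving every dimension its own cluster matches the optimal error and at most doubles this number.

In this paper we determine how much extra size an efficient algorithm needs. Our contributions are the following.

- For large fixed $m=d/c$ and $k$ at least polylogarithmic in $m$, the factors for extra clusters and extra segments must have product at least $(1-\varepsilon)\ln m$, unless P = NP. This is our main result. It rules out any finite approximation with $c$ clusters and $k^{1+\delta}$ segments, for an absolute constant $\delta>0$ and every large fixed $k$.
- The same construction gives a lower bound of $(1-o(1))\ln\lambda$ on the approximation ratio of the description-length version.
- Known rounding techniques give algorithms that match both logarithmic bounds, including the leading constant.

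Section 2 defines the problems, reviews earlier work and states the lower bounds. Section 3 gives the algorithms, Section 4 compares the bounds, and Section 5 concludes. The lower bounds are proved in the Appendix.

## 2. DESCRIPTION OF THE PROBLEM

The input has dimensions $s_1,\dots,s_d$, each a sequence of $n$ rational values. A *segmentation* $\sigma$ divides the positions into $|\sigma|$ intervals. We write $f(s_i|\sigma)$ for the sum of squared deviations of $s_i$ from its means on these intervals.

A *model* $\mathcal M$ is a partition of the dimensions into clusters $C_1,C_2,\dots$, with a segmentation $\sigma_j$ for each $C_j$. Its error is
$$\operatorname{err}(\mathcal M)=\sum_j\sum_{i\in C_j}f(s_i|\sigma_j).$$

**PROBLEM 1** ([5]). *Given the sequence and integers $c$ and $k$, minimize the error over models with at most $c$ clusters and at most $k$ segments per cluster.*

Denote the minimum by $\mathrm{OPT}(c,k)$. For positive integers $\alpha,\beta$, an *$(\alpha,\beta)$-algorithm with ratio $\rho$* runs in polynomial time and returns a model with at most $\alpha c$ clusters, at most $\beta k$ segments per cluster, and error at most $\rho\cdot\mathrm{OPT}(c,k)$.

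It is also suggested in [5] to leave $k$ and $c$ free and to penalize the description length. With the parameter count of [5, Section 4.1], this gives the case $\lambda=1$ of the next problem.

**PROBLEM 2.** *Fix a rational $\lambda\ge1$. Given the sequence and a penalty $\gamma>0$, minimize over all models*
$$\mathrm{DL}(\mathcal M)=\operatorname{err}(\mathcal M)+\gamma\Big(d+\sum_j|\sigma_j|\,(|C_j|+\lambda)\Big).$$

The penalty counts one cluster label per dimension and one mean per dimension and segment. Each segment also has a starting point, of weight $\lambda$.

### 2.1 Connections to related work

Problem 1 is a segmentation problem in the sense of Kleinberg et al. [8]. A statistical version is studied by Brault et al. [2]. As noted in [5], it is also a non-metric median problem. For such problems Lin and Vitter [9] and Young [18] obtain nearly optimal cost with logarithmically many times more centers. Young [19] reaches the optimal cost with, in our notation, $(1+2\ln(d/c))c$ centers.

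For general median problems a logarithmic factor is necessary, by the SET COVER lower bounds of Feige [3] and, for sets of bounded size, Trevisan [17]. These results do not address extra segments. In SET COVER the algorithm must choose among the given sets. Here it may build larger segmentations, each of which can serve a group of dimensions that no legal segmentation serves.

With zero error, Problem 1 asks to pack sets of change points into bins, where a bin's load is the size of the union of its sets. This is known as job grouping [16] and as sharing-aware virtual machine packing [14]. Papp et al. [11] rule out finite ratios for the related problem of graph partitioning with replication. Sandeep [13] obtains a logarithmic lower bound for vector bin packing by embedding bounded SET COVER instances. Size gaps for the neighboring biclique problem have been proved under assumptions stronger than P ≠ NP [7, 10]. We know of no earlier NP-hardness result for packing by unions that lets the capacity grow by an arbitrary constant factor.

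Our reduction begins with Feige's multi-prover approach [3], in the symmetric form based on 3-coloring used by Feige et al. [4]. We add a sparsified Cartesian power of this system and an embedding of it into change points. In the embedding, a segmentation with $\beta k$ segments is worth little more than $\beta$ sets. The analysis uses the heavy-child ordering of trees [15].

### 2.2 Problem complexity

**THEOREM 1.** *For every $\varepsilon\in(0,1)$ there are constants $a$ and $m_0$ with the following property. Fix integers $m\ge m_0$ and $k\ge(\ln m)^a$. Given $c$ and a binary sequence with $d=mc$ dimensions, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathrm{OPT}(c,k)=0$.*
- *No: every zero-error model with at most $m^2k$ segments per cluster has at least $(1-\varepsilon)\,ck\ln m$ segments in total.*

Example 1 shows that some limit on the segments per cluster is needed in the No case. The proof uses only that the cost of a segment is nonnegative and vanishes exactly when the segment is constant. The theorem therefore also holds for absolute error and for entropy.

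**COROLLARY 1.** *Assume P ≠ NP.*

*(i) For $m,k$ as in Theorem 1 and $\alpha\beta<(1-\varepsilon)\ln m$, no $(\alpha,\beta)$-algorithm has a finite ratio on the instances with $d=mc$.*

*(ii) There is $\delta>0$ such that, for every sufficiently large fixed $k$, no $(\alpha,\beta)$-algorithm with $\alpha\beta\le k^\delta$ has a finite ratio.*

PROOF. On a Yes instance, an algorithm as in (i) returns a zero-error model of a size that is impossible in the No case. For (ii), take $\varepsilon=1/2$, $m=\lfloor\exp(k^{1/a})\rfloor$ and $\delta=1/(2a)$. □

**THEOREM 2.** *Let $\varepsilon,m,k$ be as in Theorem 1, and let $1\le\lambda\le m^2$. Given $c$ and an instance of Problem 2 with $d=mc$, it is NP-hard to distinguish the following cases.*

- *Yes: some model with at most $c$ clusters, each with $k$ segments, has error at most $\gamma$. Hence $\min\mathrm{DL}\le\gamma\,(1+d+kd+\lambda ck)$.*
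- *No: $\min\mathrm{DL}\ge\gamma\,\big(d+kd+(1-\varepsilon)\lambda ck\ln m\big)$.*

**COROLLARY 2.** *Unless P = NP, Problem 2 has no polynomial-time approximation scheme for any fixed $\lambda\ge1$. Its best ratio is at least $(1-o(1))\ln\lambda$ as $\lambda\to\infty$.*

PROOF. The quotient of the two bounds in Theorem 2 is at least
$$\frac{(1+1/k)m+(1-\varepsilon)\lambda\ln m}{(1+1/k)m+\lambda+1}.$$
For fixed $\lambda$ this exceeds 1 once $m$ is large. For $m=\lfloor\lambda/\ln\lambda\rfloor$ it equals $(1-\varepsilon-o(1))\ln\lambda$. □

## 3. ALGORITHMS

Both algorithms apply Young's rounding by repeated sampling [18] to a linear program over small clusters. We include the short proofs to show that the lower bounds are tight.

Fix a constant $M$. A *candidate* is a nonempty set $C$ of at most $M$ dimensions, with a segmentation $\sigma_C$ specified below. We use weights $x_C\ge0$ satisfying
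$$\sum_{C\ni i}x_C=1\qquad\text{for every dimension }i. \tag{1}$$
Put $X=\sum_Cx_C$. A *draw* selects $C$ with probability $x_C/X$. It contains any given dimension with probability $1/X$.

### 3.1 Given numbers of clusters and segments

**THEOREM 3.** *Fix an integer $m\ge2$ and $\varepsilon>0$. If $\alpha\beta\ge\ln m+3+1/\varepsilon$, then there is a deterministic $(\alpha,\beta)$-algorithm with ratio $1+\varepsilon$ for the instances with $d\le mc$.*

PROOF. Take $M=m^2$, and let $\sigma_C$ be optimal for $C$ among segmentations with at most $k$ segments. Put $e_i=\sum_{C\ni i}x_Cf(s_i|\sigma_C)$. Minimize $E=\sum_ie_i$ subject to (1) and $X\le c+d/M$. Splitting the optimal clusters into pieces of size at most $M$ shows that $E\le\mathrm{OPT}(c,k)$.

Make $N=\lceil X\ln m\rceil$ independent draws, and assign each dimension to the first draw that contains it. Charge an assigned dimension its error, and an unassigned dimension $i$ the amount $e_i$. The total charge $Y$ has expectation $E$. The number $Z$ of unassigned dimensions has expectation $d(1-1/X)^N\le c$.

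Conditional on the draws so far, an unassigned dimension contributes $e_i$ to the expectation of $Y$. It contributes $(1-1/X)^{N'}$ to that of $Z$, where $N'$ draws remain. So we can fix the draws one at a time to obtain
$$\frac{Y}{\varepsilon E}+\frac Zc\le\frac1\varepsilon+1.$$
(If $E=0$, then $Y=0$ always and we omit the first term.) Thus $Y\le(1+\varepsilon)E$ and $Z\le(1+1/\varepsilon)c$.

Give each unassigned dimension its own optimal segmentation, whose error is at most $e_i$. There are now at most $N+Z\le c(\ln m+3+1/\varepsilon)\le\alpha\beta c$ clusters. Merge them $\beta$ at a time, taking the union of their boundaries. This does not increase the error. □

### 3.2 Free numbers of clusters and segments

Let $H_u=1+\frac12+\dots+\frac1u$, with $H_0=0$, and define
$$\rho(\lambda)=\max_{u\ge1}\frac{u+\lambda H_u}{u+\lambda}.$$
For $\lambda=1$ the maximum is $73/60$, attained at $u=4$. The same expression is known from quasi-bipartite Steiner trees [6]. For $\lambda\ge3$, the inequality $H_u\le1+\ln\lambda+u/\lambda$ gives $\rho(\lambda)\le1+\ln\lambda$.

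**THEOREM 4.** *For fixed $M$, one can find in deterministic polynomial time a model whose description length is at most*
$$\operatorname{err}(\mathcal M)+\gamma\Big(d+\sum_j|\sigma_j|\big(|C_j|+\lambda H_{|C_j|}\big)\Big) \tag{2}$$
*for every model $\mathcal M$ with clusters of size at most $M$. Consequently, for fixed $\lambda$, Problem 2 has a $\rho(\lambda)$-approximation.*

PROOF. Put $g_{iC}=f(s_i|\sigma_C)+\gamma|\sigma_C|$ and $o_C=\gamma\lambda|\sigma_C|$. Choose $\sigma_C$ by dynamic programming to minimize $\sum_{i\in C}g_{iC}+o_CH_{|C|}$. For a set $U$ of dimensions, define
$$\Psi(U)=\sum_Cx_C\Big(\sum_{i\in C\cap U}g_{iC}+o_CH_{|C\cap U|}\Big).$$
Choose $x$ to minimize $\Psi(\{1,\dots,d\})$ subject to (1). This minimum plus $\gamma d$ is at most (2).

Let $U$ be the set of dimensions not yet assigned. Draw $C$. If it meets $U$, open the cluster $C\cap U$ with segmentation $\sigma_C$. The expected cost is
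$$\frac1X\sum_{C:\,C\cap U\ne\emptyset}x_C\Big(\sum_{i\in C\cap U}g_{iC}+o_C\Big).$$
Each dimension leaves $U$ with probability $1/X$, and $H_u-H_{u-j}\ge j/u$. So the expected decrease of $\Psi$ is at least the expected cost. Hence some candidate meeting $U$ costs no more than the decrease it causes. Choosing such candidates until $U$ is empty proves (2).

For the last claim, take an even $M$ with $2\lambda H_M/M\le\rho(\lambda)-1$. Split each optimal cluster larger than $M$ into pieces of sizes $u\in[M/2,M]$. These pieces satisfy $u+\lambda H_u\le\rho(\lambda)u$. The other clusters satisfy $u+\lambda H_u\le\rho(\lambda)(u+\lambda)$. Now apply (2). □

## 4. DISCUSSION

In the range of Theorem 1, extra clusters and extra segments are interchangeable to first order. As the product $\alpha\beta$ passes $(1\pm\varepsilon)\ln m$, the achievable ratio falls from infinity to $1+\varepsilon$. The lower bound applies to every polynomial-time refinement of the heuristics in [5]. It also applies to randomized methods unless NP = RP, since zero error can be checked.

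For Problem 2, Corollary 2 and Theorem 4 give the threshold $(1\pm o(1))\ln\lambda$. At $\lambda=1$ they leave a gap in the ratio, but the additive loss in Theorem 2 is tight there too. Take any model with $c=d/m$ clusters of $k$ segments, and split it into at most $(1+1/m)c$ clusters of size at most $m^2$. By concavity, their harmonic numbers sum to at most $c(2+\ln m)$. Theorem 4 then loses at most $\gamma\lambda ck(1+\ln m)$ against this model. By Theorem 2, a loss of $(1-o(1))\gamma\lambda ck\ln m$ cannot be avoided.

## 5. CONCLUSIONS

We have shown that enlarging the model by constant factors does not make clustered segmentation approximable. For a large fixed average cluster size and enough segments, the necessary and sufficient enlargement is $(1\pm o(1))\ln(d/c)$. Two constants remain undetermined: the best exponent $\delta$ in Corollary 1, and the best ratio for Problem 2 at $\lambda=1$.

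## Appendix

We use two published results.

- **Gap 3-coloring [4].** There is $\psi<1$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs (*Yes*) from 5-regular graphs in which every 3-coloring properly colors at most a $\psi$ fraction of the edges (*No*).
- **Parallel repetition [12].** If a two-prover one-round game has value at most $v<1$, then its $\ell$-fold repetition has value at most $\theta^\ell$. Here $\theta<1$ depends only on $v$ and the number of possible answers.

A *flag* is a pair of an edge and one of its endpoints. Consider the game that picks a uniform flag, asks one prover for distinct colors on the two ends of the edge, and asks the other for the color of the endpoint. The provers win if they agree. For a No graph the value is at most $(1+\psi)/2$. Let $\theta$ be the resulting absolute constant.

It suffices to prove the theorems with $6\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$. Throughout, $m$ is sufficiently large in terms of $\varepsilon$, and $[u]=\{1,\dots,u\}$. *Polylogarithmic* means at most a power of $\ln m$ whose exponent depends only on $\varepsilon$. Set
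$$h=\lceil1/\varepsilon\rceil,\qquad\tau=(1-2\varepsilon)h\ln m,\qquad p=(1-1/h)^\tau\ge m^{-1+\varepsilon}.$$
Let $\ell$ be the least positive integer with $h^2\tau^2\theta^\ell\le\varepsilon$, and put
$$L=h\ell,\qquad A=6^L,\qquad B=hA,\qquad\Delta=2^\ell5^{(h-1)\ell},\qquad T=\lfloor hm/\Delta\rfloor.$$
The numbers $A,B,\Delta$ are polylogarithmic. Also $T\le m$ and $m/2\le T\Delta/h\le m$.

Sections A.1 and A.2 build a covering problem, and Section A.3 represents it by change points. Section A.4 converts an enlarged segmentation back into a partial cover.

### A.1 The proof system

A *test* is a sequence of $L$ flags, divided into $h$ consecutive groups of $\ell$. The *question* to prover $i\in[h]$ consists of the index $i$, the edges of the flags in group $i$, and the vertices of all other flags. Each question occurs in exactly $\Delta$ tests.

An *answer* is a sequence of $L$ ordered pairs of distinct colors from $\mathbb Z_3$, so there are $A$ answers. Fix an order on the vertices. For an edge, the pair colors its two ends in this order. For a vertex, the first entry colors it and the second is ignored.

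In a given test, an answer thus *induces* a vector in $\mathbb Z_3^L$, which lists the colors of the vertices of the flags. For each prover, every vector is induced by exactly $2^L$ answers. The induced vector depends on the test only through its *orientation*, the $L$ bits that say which end of each edge was chosen.

A *symbol* is a pair of a question and an answer. Let $\Sigma$ be the set of symbols. The *cell* $K(r)$ of a test $r$ consists of the $B$ symbols whose question occurs in $r$. Each symbol lies in the cells of exactly $\Delta$ tests. Call $r$ *open* for $S\subseteq\Sigma$ if $|S\cap K(r)|\le\tau$ and no two symbols of $S\cap K(r)$ from different provers induce the same vector.

**LEMMA 1.** *(a) For a Yes graph, $\Sigma$ can be partitioned into $A$ sets with the following property. Each set has one answer to every question, and in every test its $h$ answers induce the same vector.*

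*(b) For a No graph and any $S\subseteq\Sigma$, at most an $\varepsilon$ fraction of all tests $r$ satisfy $|S\cap K(r)|\le\tau$ without being open.*

PROOF. (a) Let $\varphi$ be a proper coloring. Associate $(\varphi(u),\varphi(v))$ with an edge whose ends are $u<v$, and $(\varphi(v),\varphi(v)+1)$ with a vertex $v$. Each sequence $(\pi_1,\dots,\pi_L)$ of color permutations defines a set of symbols: answer every question by applying $\pi_j$ to its $j$-th associated pair. The answers in a test induce the same vector. Exactly one permutation maps a given pair of distinct colors to another given pair, so these $6^L$ sets partition $\Sigma$.

(b) Answer each question independently and uniformly among the answers that $S$ offers, and arbitrarily if there are none. In a test of the stated kind, some two provers induce the same vector with probability at least $1/\tau^2$.

Now fix the answers, two provers $i\ne j$, and all flags outside group $i$. On group $i$ the two provers play the $\ell$-fold repeated game, so they agree with probability at most $\theta^\ell$. The fraction in question is therefore at most $h^2\tau^2\theta^\ell\le\varepsilon$. □

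### A.2 A sparse Cartesian power

A *point* is an element $z\in\Sigma^T$. An *item* consists of a direction $t\in[T]$, a test $r$, and fixed symbols for all coordinates other than $t$. Its *line* is the set of $B$ points that have these fixed symbols and have $z_t\in K(r)$. Items will become the dimensions of the sequence.

Every point lies on $\Delta$ lines in each direction. Put $c=|\Sigma|^T/A$. The number of items is
$$d_0=T\Delta|\Sigma|^T/B=cT\Delta/h\in[mc/2,\,mc].$$

The *tag* of a symbol is its prover and its answer, so every cell has one symbol with each of the $B$ tags. For each direction $t$ and each sequence $u$ of $T-1$ tags, we choose a function $x_{t,u}:\mathbb Z_3^L\to[h]$.

Consider an item with direction $t$ and test $r$ whose fixed symbols have tags $u$. Its *core* consists of the points $z$ on its line for which $x_{t,u}$ maps the vector induced by $z_t$ in $r$ to the prover of $z_t$. A core has exactly $A\le B-2$ points. A set of points *covers* an item if it meets the item's core.

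**LEMMA 2.** *The functions $x_{t,u}$ can be chosen, independently of the graph, so that the following hold.*

*(a) For a Yes graph, some $c$ points cover all items.*

*(b) For a No graph, every set $W$ of at most $(1-2\varepsilon)^2c\ln m$ points leaves at least $\varepsilon^2m^\varepsilon c/16$ items uncovered.*

PROOF. (a) This holds for every choice of the functions. Number the sets of Lemma 1(a) by $\mathbb Z_A$, and let $\chi(y)$ be the number of the set containing the symbol $y$. Take the $c$ points with $\sum_t\chi(z_t)=0$. On any line there are $h$ of them, one for each prover, and they induce a common vector. One of them is therefore in the core.

(b) Call an item *open* if its test is open for the set of symbols that complete its fixed coordinates to a point of $W$.

A *box* is a product $K(r_1)\times\dots\times K(r_T)$. It contains the lines of $TB^{T-1}$ items, one for each pair $(t,u)$. Identify the points of a box with their sequences of tags. The *pattern* of the box consists of the subset occupied by $W$ and the orientations of $r_1,\dots,r_T$. There are at most $2^{B^T+LT}\le4^{B^T}$ patterns. The pattern determines which items of the box are open. Together with the functions, it also determines which are covered.

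Choose all function values independently and uniformly. On the line of an open item, $W$ induces at most $\tau$ vectors, each through only one prover. So the item is uncovered with probability at least $p$. These events are independent within a box.

Suppose that a pattern has at least an $\varepsilon/2$ fraction of open items. By the Chernoff bound, at least an $\varepsilon p/4$ fraction of its items are uncovered, except with probability at most
$$\exp(-\varepsilon pTB^{T-1}/16)\le\exp(-2B^T).$$
Here we used $\varepsilon pT\ge\varepsilon m^\varepsilon/\Delta\ge32B$. By a union bound, some choice of the functions works for all such patterns. Fix this choice.

The average number of points of $W$ on a line is $h|W|/c\le(1-2\varepsilon)\tau$. So at least a $2\varepsilon$ fraction of the lines have at most $\tau$ such points. Apply Lemma 1(b) for each direction and each choice of fixed symbols. It follows that at least an $\varepsilon$ fraction of all items are open.

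Every item belongs to the same number of boxes. Hence at least an $\varepsilon/2$ fraction of the boxes have at least an $\varepsilon/2$ fraction of open items. The number of uncovered items is thus at least $\varepsilon^2pd_0/8\ge\varepsilon^2m^\varepsilon c/16$. □

### A.3 From items to change points

A *punctured cell* is a cell with one symbol removed. It meets at most $g=h\Delta B$ punctured cells, including itself. Color the punctured cells greedily with $g$ colors so that those of one color are disjoint. For $j\le g$, let $\Pi_j$ be the partition of $\Sigma$ into the punctured cells of color $j$ and singletons.

Put $J=\lceil\ln m\rceil^2$ and $P=gJ$. For $g<j\le P$, let $\Pi_j$ be the partition into singletons.

Choose the exponent $a$ so that $k\ge(\ln m)^a$ implies $b:=k-1\ge P^2J^3$. Fix a list of $b$ vectors in $[P]^T$, called *blocks*, such that a uniform block $\omega$ from the list satisfies
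$$\frac{1-1/J}{P^2}\le\Pr[\omega_t=j,\ \omega_{t'}=j']\le\frac{1+1/J}{P^2} \tag{3}$$
for all $t\ne t'$ and all $j,j'\in[P]$. Such a list exists, because by the Chernoff bound a random list fails with probability at most $2T^2P^2e^{-J/3}<1$. Repeated vectors count as different blocks. From (3) we obtain, for $t\ne t'$,
$$\Pr[\omega_t=j]=\frac{1\pm1/J}{P},\qquad\Pr[\omega_t\le g]\le\frac2J,\qquad\Pr[\omega_t=j,\ \omega_{t'}\le g]\le\frac2{PJ}. \tag{4}$$

A block $\omega$ divides the points into the *classes* of the product partition $\Pi_{\omega_1}\times\dots\times\Pi_{\omega_T}$. A *slot* is a pair of a block and one of its classes. Slots will become the possible boundary positions.

An item *requires* a slot if its core is contained in the slot's class. It requires at most one slot per block. For a set $G$ of items, define its *load*
$$\kappa(G)=\frac1b\,\big|\{\text{slots required by some item of }G\}\big|.$$
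This is the expected number of classes that $G$ requires in a uniform block. If a point $z$ covers every item of $G$, then $G$ requires only classes that contain $z$, so $\kappa(G)\le1$.

### A.4 From change points back to covers

We now prove an approximate converse: a set of moderate load $\kappa$ is almost covered by about $\kappa$ points. We count classes by counting their first points in a suitable order.

**LEMMA 3.** *Every nonempty $V\subseteq\Sigma^T$ has a linear order, and sets $D(z)\subseteq[T]$ of size at most $\log_2|V|$ for $z\in V$, with the following property. Suppose that $z'$ precedes $z$ and that they first differ in coordinate $t$. Then $t\in D(z)$, and every point of $V$ that agrees with $z'$ in the first $t$ coordinates precedes $z$.*

PROOF. Form the prefix tree of $V$. Sort the children of each node by nonincreasing number of leaves, and order $V$ from left to right. Let $D(z)$ be the set of levels at which the path to $z$ does not take the first child. Each such step at least halves the number of leaves below the current node. □

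**LEMMA 4.** *There is a polylogarithmic number $Z$ with the following property. For every set $G$ of items with $\kappa=\kappa(G)\le m^3$, some set of at most $(1+\varepsilon)\kappa$ points covers all but at most $Z\kappa$ items of $G$.*

PROOF. Call a point *heavy* if it lies on lines of items of $G$ in at least $PJ$ different directions. We show that the set $W$ of heavy points is as required.

A *punctured line* of an item is its line with one point outside the core removed. If the item has direction $t$, then the $t$-th coordinates of this set form a punctured cell, of some color $j$. When $\omega_t=j$, the punctured line lies in a single class, and the item requires this class.

*Step 1: there are few heavy points.* Let $z$ be heavy. Choose $PJ$ items of $G$ with distinct directions whose lines contain $z$. Each has a punctured line containing $z$, because at least two points of its line are outside the core. This gives $PJ$ events of the form $\omega_t=j_t$, each of which makes the class of $z$ required. Let $Y$ count the events that occur. By (3) and (4),
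$$\mathbb EY\ge J-1,\qquad\mathbb EY^2\le(1+1/J)(J+J^2)=(J+1)^2.$$
So the class of $z$ is required with probability at least $(\mathbb EY)^2/\mathbb EY^2\ge1-4/J$.

Take any nonempty $V\subseteq W$ with $|V|\le m^4$, ordered by Lemma 3. If $\omega_t>g$ for all $t\in D(z)$, then $z$ is the first point of $V$ in its class. Counting the required classes by their first points and using (4), we get
$$\kappa\ge|V|\Big(1-\frac4J-\frac{8\log_2m}J\Big)\ge\frac{|V|}{1+\varepsilon}.$$
Since $\kappa\le m^3$, this excludes $|V|=m^4$. Hence $|W|<m^4$, and $|W|\le(1+\varepsilon)\kappa$.

*Step 2: few lines contain two heavy points.* If $W$ is nonempty, order it by Lemma 3. Suppose that a line of direction $t$ contains two heavy points. The later one, $z$, has $t\in D(z)$. At most $\Delta$ lines of direction $t$ pass through $z$. So the number of such items is at most $4\Delta|W|\log_2m\le8\Delta\kappa\log_2m$.

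*Step 3: few other items are uncovered.* Let $G_1$ consist of the items of $G$ that $W$ does not cover and whose lines contain at most one heavy point. Each $e\in G_1$ has a punctured line $Q_e$ with no heavy point, since a heavy point on its line is outside the core and can be removed.

A point that is not heavy lies on fewer than $PJ\Delta$ lines of $G$. So a greedy choice gives $G_2\subseteq G_1$ with pairwise disjoint sets $Q_e$ and
$$|G_2|\ge|G_1|/(BPJ\Delta).$$

Take any nonempty $G_3\subseteq G_2$ with $|G_3|\le m^4$. Apply Lemma 3 to $V=\bigcup_{e\in G_3}Q_e$, which has at most $m^5$ points. Fix $e\in G_3$. Let $t$ be its direction, $j$ the color of the punctured cell of $Q_e$, and $z$ the first point of $Q_e$. Consider the event
$$\omega_t=j\quad\text{and}\quad\omega_{t'}>g\ \text{ for all }t'\in D(z)\setminus\{t\}.$$
By (4), its probability is at least
$$\frac{1-1/J}P-\frac{10\log_2m}{PJ}\ge\frac1{2P}.$$
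On this event $e$ requires the class of $z$.

We claim that $z$ is then the first point of $V$ in that class. Suppose that an earlier $z'\in V$ is in the same class. The first coordinate where they differ belongs to $D(z)$, and its partition is not the partition into singletons. That coordinate must be $t$. So $z'_t$ lies in the punctured cell of $Q_e$, and replacing $z_t$ by $z'_t$ in $z$ gives a point of $Q_e$. This point agrees with $z'$ in the first $t$ coordinates. By Lemma 3 it precedes $z$, which contradicts the choice of $z$.

Different items of $G_3$ have different first points, so $\kappa\ge|G_3|/(2P)$. As $2Pm^3<m^4$, it follows as in Step 1 that $|G_2|\le2P\kappa$. The lemma holds with
$$Z=8\Delta\log_2m+2BP^2J\Delta.\qquad\square$$

**LEMMA 5.** *For a No graph, let $G_1,G_2,\dots$ be sets of load at most $m^3$ that together contain all items. Then $\sum_j\kappa(G_j)\ge(1-5\varepsilon)c\ln m$.*

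PROOF. Suppose not, and take the union of the point sets given by Lemma 4. Its size is at most
$$(1+\varepsilon)(1-5\varepsilon)c\ln m\le(1-2\varepsilon)^2c\ln m.$$
It leaves at most $Zc\ln m$ items uncovered. Since $Z$ is polylogarithmic, this is less than $\varepsilon^2m^\varepsilon c/16$, contrary to Lemma 2(b). □

### A.5 The sequences

For fixed $\varepsilon,m,k$, the functions $x_{t,u}$ and the list of blocks have constant size and do not depend on the graph. The points, items and slots can therefore be constructed in deterministic polynomial time.

In both reductions we create one dimension per item. We then add $mc-d_0$ copies of one dimension, so that $d=mc$. For a cluster $C_j$, let $G_j$ be the set of items that it represents.

**PROOF OF THEOREM 1.** Identify the slots with the gaps between consecutive positions. The dimension of an item starts at 0 and switches between 0 and 1 exactly at the slots that the item requires. A cluster has zero error if and only if its segmentation has a boundary at every required slot.

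For a Yes graph, take the $c$ points of Lemma 2(a) and assign each dimension to one that covers its item. Every cluster requires at most $b=k-1$ slots. Thus $\mathrm{OPT}(c,k)=0$.

For a No graph, consider a zero-error model with at most $m^2k$ segments per cluster. Then $|\sigma_j|\ge b\kappa(G_j)$, so every load is at most $m^2k/b\le m^3$. Lemma 5 and $b\ge(1-\varepsilon)k$ give
$$\sum_j|\sigma_j|\ge b(1-5\varepsilon)c\ln m\ge(1-6\varepsilon)ck\ln m.\qquad\square$$

**PROOF OF THEOREM 2.** We change the encoding so that even a single dimension needs $k$ segments. Put
$$w=|\Sigma|^T,\qquad\gamma=dbw,\qquad\Lambda=\lceil6\gamma\lambda kd\rceil.$$
Each block receives a stretch of $2\Lambda+w$ consecutive positions. Number its classes from 1, and identify its $u$-th slot with the gap after position $\Lambda+u$ of the stretch.

The dimension of an item starts at 0 and is constant except for one upward jump in each stretch. If the item requires a slot of the block, it jumps by $\Lambda$ at that slot. Otherwise it jumps by 1 at the first slot. The instance has polynomial size.

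For a Yes graph, cluster the dimensions as before. The cluster of a point $z$ uses, in each block, the slot whose class contains $z$. It has $k$ segments and matches every jump of height $\Lambda$. Moving a unit jump to the chosen slot changes fewer than $w$ values, each by 1. So the total error is at most $dbw=\gamma$.

For a No graph, a model with error at least $\Lambda/2\ge3\gamma\lambda kd$ already satisfies the claimed bound. Consider a model with smaller error. Missing a required slot costs at least $\Lambda^2/2$. Having no boundary inside a stretch costs at least $\Lambda/2$, because at least $\Lambda$ positions lie on each side of the jump. Hence every cluster satisfies
$$|\sigma_j|\ge k\qquad\text{and}\qquad|\sigma_j|\ge b\kappa(G_j).$$

If $\kappa(G_j)\le m^3$, we use
$$|\sigma_j|(|C_j|+\lambda)\ge k|C_j|+\lambda b\,\kappa(G_j).$$
If $\kappa(G_j)>m^3$, then $\lambda\le m^2$ and $\kappa(\{e\})\le1$ give
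$$|\sigma_j|(|C_j|+\lambda)\ge m^3b|C_j|\ge k|C_j|+\lambda b\sum_{e\in G_j}\kappa(\{e\}).$$
Apply Lemma 5 to the sets of the first kind together with the singletons from the sets of the second kind. We obtain
$$\sum_j|\sigma_j|(|C_j|+\lambda)\ge kd+(1-6\varepsilon)\lambda ck\ln m,$$
which gives the required bound on the description length. □
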